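# How Large Must the Penalty Be? Twin-Network Data Mixing in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

TANDEM replaces bi-level data mixture optimization by a penalized problem, runs with a constant penalty $\gamma$, and is recommended when data are scarce. We ask what the penalized problem optimizes when the model has $d$ parameters and the validation set has $N\ll d$ examples. We show that it discounts the validation loss according to how cheaply the reference model can memorize the validation set. For least squares on identically distributed domains we find the exact critical penalty, which has order $d^2/(Nn_{\min})$, where $n_{\min}$ is the size of the smallest domain. At any constant penalty, the best mixture is asymptotically a global *maximizer* of the penalized objective. Synchronizing the twins changes the outcome: TANDEM converges to the best mixture with $K\ll d/N$ probing steps and is repelled from it with $K\gg d/N$. Finally, a different readout of the same twins recovers the hypergradient with error $O(\sqrt{N/d})$ for every $\gamma>0$.

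## 1 Introduction

Wang et al. [1] learn the proportions of $M$ training domains with two models. A proxy is trained on the current mixture. A reference is copied from the proxy and trained for $K$ steps on the mixture together with the validation set. The per-domain loss gap between the two then updates the mixture. Their method, TANDEM, is derived as gradient descent on a penalized form of the bi-level problem.

The analysis in [1] lets the penalty grow, while every experiment sets it to one. The same paper argues that reweighting matters most when data are restricted, and tests models with up to billions of parameters on a 300M-token corpus. A model of that size may be able to fit its validation set at almost no cost in training loss. This raises the question we study: *what does the penalized problem optimize in the regime for which TANDEM is recommended?*

Existing theory does not answer it. The standard $O(1/\gamma)$ bias bounds [3, 4] require $\gamma$ to exceed the smoothness of the validation loss divided by the strong convexity of the training loss. For $N\ll d$ well-conditioned examples, this ratio has order $d/N$. We describe the problem at all penalties, including those far below that scale.

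Our contributions are the following.

- **A discount law.** For strongly convex training losses, the penalty replaces each validation loss by a Moreau envelope whose parameter depends on the mixture (Theorem 1).
- **Sharp thresholds.** In multi-domain least squares we find the exact critical penalty for identical domains. With unequal noise levels, $\gamma\gg d/N$ is necessary and sufficient. Smaller penalties can increase the validation loss by an unbounded factor (Theorems 2 and 3).
- **A reason for synchronization.** Short synchronized probes find the best mixture even when that mixture maximizes the penalized objective (Theorem 4).
- **A hypergradient estimator with no condition on the penalty.** It needs only additional forward passes (Theorem 5).

## 2 Methodology

We first give a general formula for the penalized objective and then solve it in a data-restricted regression model. Proofs are in the appendices.

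### 2.1 Problem Formulation

Let $L_1,\dots,L_M$ be training losses on $\mathbb R^d$, with $M\ge2$. For $\alpha$ in the simplex $\mathcal A$, let $L_\alpha=\sum_m\alpha_mL_m$. Its minimizer is the proxy $u_\alpha$, and $H_\alpha=\nabla^2L_\alpha(u_\alpha)$. The validation loss is $L_{\rm val}(w)=\frac1N\sum_i\ell(x_i^\top w,y_i)$. The bi-level and penalized objectives are
$$
F(\alpha)=L_{\rm val}(u_\alpha),\qquad
F_\gamma(\alpha)=\min_w\big\{L_{\rm val}(w)+\gamma\,(L_\alpha(w)-L_\alpha(u_\alpha))\big\}.
$$
We call the minimizing $w$ the *converged reference*. Since [1] sums the $M$ validation losses and we average them, their $\gamma=1$ is our $\gamma=1/M$.

We study TANDEM with full gradients and a proxy trained to convergence between episodes. An episode starts from $w_0=u_\alpha$ and computes
$$
w_{k+1}=w_k-\eta\nabla(L_{\rm val}+\gamma L_\alpha)(w_k),\quad
\Delta_m=L_m(w_K)-L_m(u_\alpha),\quad
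\alpha\leftarrow\Pi_{\mathcal A}(\alpha-\eta_\alpha\Delta). \tag{1}
$$

### 2.2 The Penalty Discounts the Validation Loss

**Assumption 1.** Each $\nabla^2L_m$ is $\Lambda$-Lipschitz, with spectrum in $[\mu,L]\subset(0,\infty)$. The features $x_i\sim\mathcal N(0,\Sigma_i)$ are independent of each other and of the training losses, and each $\Sigma_i$ has spectrum in $[\mu,L]$. The function $\ell$ is continuous and nonnegative.

Write $\ell_s(a,y)=\min_z\{\ell(a+z,y)+z^2/(2s)\}$ for the Moreau envelope, and set
$$
\widehat F_\gamma(\alpha)=\frac1N\sum_i\ell_{s_i}(x_i^\top u_\alpha,y_i),\qquad
s_i=\frac{\operatorname{tr}(\Sigma_iH_\alpha^{-1})}{\gamma N}.
$$

**Theorem 1.** *Under Assumption 1 there is $C=C(\mu,L)$ with the following property. If $N\le d/C$ and $\alpha$ is fixed, then with probability at least $1-2e^{-N}$, for all labels and all $\gamma>0$,*
$$
|F_\gamma-\widehat F_\gamma|\le C\Big(\sqrt{N/d}+\Lambda\sqrt{\widehat F_\gamma/\gamma}\Big)\widehat F_\gamma .
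$$

The second error term vanishes for quadratic training losses. For the loss $\ell=\frac12(a-y)^2$ we have $\ell_s=\ell/(1+s)$, so that term is $O(\Lambda\sqrt{FN/d})$. If also $\Sigma_i=I$, then
$$
\widehat F_\gamma(\alpha)=F(\alpha)\,\frac{\gamma N}{\gamma N+\operatorname{tr}H_\alpha^{-1}}. \tag{2}
$$
A mixture can therefore lower the penalized objective by making the training loss flatter. The effective size of the penalty is $\gamma N/d$.

### 2.3 The Critical Penalty in the Data-Restricted Regime

**Assumption 2.** Domain $m$ generates $x\sim\mathcal N(0,I_d)$ and $y=\theta_m^\top x+\sigma_m\xi$, with independent $\xi\sim\mathcal N(0,1)$ and $\sigma_m>0$. It supplies $n_m$ training examples and $N/M$ validation examples, all independent. Every loss is half the mean squared error. The vectors $\theta_m$ are fixed and supported on the first $M$ coordinates. As $d\to\infty$,
$$
d/n_m\to\rho_m\in(0,1),\qquad N\to\infty,\qquad N/d\to0,\qquad \gamma N/d\to g\in[0,\infty].
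$$

A constant penalty corresponds to $g=0$. Since $\rho_m<1$, the lower level is strongly convex on the whole simplex, so none of the failures below comes from non-unique minimizers.

Given $\alpha$, let $\tau>0$ be the unique solution of $\sum_m\pi_m=1$, where
$$
\pi_m=\frac{\alpha_m\tau}{1+\alpha_m\rho_m\tau},\qquad p_m=\rho_m\pi_m,\qquad \chi=\sum_m\rho_m\pi_m^2 .
$$
Here $p_m$ is the limiting leverage of an example from domain $m$. The map $\alpha\mapsto\pi$ is a diffeomorphism of the simplex, with inverse given by
$$
\tau=\sum_m\frac{\pi_m}{1-p_m},\qquad \alpha_m=\frac{\pi_m}{(1-p_m)\tau}. \tag{3}
$$
Put $\bar\theta=\sum_m\pi_m\theta_m$ and $R_m=\sigma_m^2+\|\bar\theta-\theta_m\|^2$, and define
$$
v=\frac{\sum_m\rho_m\pi_m^2R_m}{1-\chi},\qquad
R=\frac1M\sum_mR_m+v,\qquad
\Psi_g=R\,\frac{1+g}{g+\tau},\qquad \Psi_\infty=R .
$$

**Proposition 1.** *Under Assumption 2, uniformly on $\mathcal A$ and in probability,*
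$$
2F\to R,\qquad 2\Big(1+\frac d{\gamma N}\Big)F_\gamma\to\Psi_g .
$$

Call the penalty *consistent* if the global minimizers $\hat\alpha$ of $F_\gamma$ satisfy $F(\hat\alpha)-\min F\to0$ in probability.

**Identical Domains.** Suppose that all $\theta_m$ are equal and all $\sigma_m$ are equal. The unique minimizer of $R$ is then $\alpha_m^*=\lim n_m/n$, where $n=\sum_mn_m$. Let domain 1 be the smallest, and put $\rho=\lim d/n$ and $\rho'=\lim d/(n-n_1)$.

**Theorem 2.** *For identical domains, let*
$$
g^*=\frac{\rho_1+\rho'}{\big(1+\sqrt{(1-\rho_1)(1-\rho')}\big)^2}.
$$

*(a) The penalty is consistent if $g>g^*$ and inconsistent if $g<g^*$.*

*(b) If $g<\rho/(1-\rho)^2$, then $\alpha^*$ is a nondegenerate local maximizer of $\Psi_g$.*

*(c) If $g=0$, then $\alpha^*$ is a global maximizer of $\Psi_g$. Every other mixture with full support has a strictly smaller value.*

In terms of the sample sizes, the critical penalty is
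$$
\gamma^*=\frac{d^2\,n}{N\Big(\sqrt{n_1(n-n_1)}+\sqrt{(n_1-d)(n-n_1-d)}\Big)^2}.
$$
It lies between $d^2/(4Nn_1)$ and $2d^2/(Nn_1)$.

**Unequal Noise.** When the noise levels differ, no finite $g$ suffices.

**Theorem 3.** *Suppose that all $\theta_m$ are equal. Then $R$ has the unique minimizer $\alpha_m^*\propto1/(\rho_m\sigma_m^2)$.*

*(a) If the $\sigma_m$ are not all equal, the penalty is consistent if and only if $g=\infty$.*

*(b) Let $M=2$, $\sigma_1\le\sigma_2$ and $g<1+\sigma_2^2/\sigma_1^2$. As $\rho_1=\rho_2\uparrow1$, the value of $R$ at the minimizers of $\Psi_g$ tends to infinity, while $\min R$ stays bounded.*

Since $g^*<2$, the penalty $2d/N$ is consistent for identical domains of all sizes. Part (b) with $\sigma_1=\sigma_2$ shows that any smaller multiple of $d/N$ allows an unbounded loss ratio.

**The Effective Model Size.** For mildly different domains, Proposition 1 has a simple reading. Take $\sigma_m=\sigma$, $\rho_m=\epsilon r_m$ and $\theta_m=\sqrt\epsilon\,\vartheta_m$. Then $\pi=\alpha+O(\epsilon)$ and $\tau=1+\sum_m\rho_m\alpha_m^2+O(\epsilon^2)$, so
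$$
\Psi_g=\sigma^2+\frac1M\sum_j\Big\|\sum_m\alpha_m\theta_m-\theta_j\Big\|^2+\frac g{1+g}\,\sigma^2\sum_m\rho_m\alpha_m^2+O(\epsilon^2).
$$
To first order, this is the bi-level objective of a model with
$$
d_{\rm eff}=\Big(\frac1d+\frac1{\gamma N}\Big)^{-1}
$$
parameters. At $g=0$ the overfitting term disappears. The uniform mixture then minimizes the first-order expression, however unequal the domain sizes are.

### 2.4 Synchronization and a Reflected Readout

TANDEM resets its reference in every episode, so it need not follow the gradient of $F_\gamma$. The next theorem shows that this difference can decide whether it succeeds. The largest stable probing step is about $2N/d$, which explains our scaling of $\eta$.

**Theorem 4.** *Let Assumption 2 hold with all $\theta_m$ equal. Fix $\gamma>0$, $\omega\in(0,1)$ and $\alpha^{(0)}\in\mathcal A$. Run (1) with $K\ge1$, $\eta=\omega N/d$ and $\eta_\alpha=\lambda d/N$, where $\lambda>0$ is a sufficiently small constant. There is $c>0$ such that, with probability tending to one, the following hold for all episodes $t$.*

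*(a) If $KN/d\to0$, then $\|\alpha^{(t)}-\alpha^*\|\le(1-c)^t\|\alpha^{(0)}-\alpha^*\|+o(1)$.*

*(b) If $KN/d\to\infty$, the domains are identical and $\alpha^{(0)}\ne\alpha^*$, then $\|\alpha^{(t)}-\alpha^*\|\ge c$.*

The reference first fits the validation set, which adds the same second-order loss to every training domain. Over about $d/N$ further steps it repairs this damage, mostly on the domains whose examples carry the largest weights. The twin gap then credits those domains for the repair.

A central difference removes the second-order term.

**Theorem 5.** *Under Assumption 2, fix $\alpha$. Let $u=u_\alpha$ and let $w$ be the converged reference. Uniformly over $\gamma>0$,*
$$
\gamma\sqrt{\frac{L_{\rm val}(u)}{L_{\rm val}(w)}}\cdot\frac{L_m(w)-L_m(2u-w)}2=\frac{\partial F}{\partial\alpha_m}(\alpha)+O_{\mathbb P}\big(\sqrt{N/d}\big).
$$

This holds for arbitrary $\theta_m$ and $\sigma_m$, and requires no additional training.

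## 3 Related Work

**Data Mixture Optimization.** DoReMi [6], DoGE [7], ScaleBiO [5] and TANDEM [1] learn mixtures with auxiliary models, and the last two are derived from $F_\gamma$. Das et al. [8] show that one-step look-ahead can fail when the model starts far from its optimum. Theorem 4 concerns a converged proxy, where long probes can be the ones that fail. Ivanova and Ablin [9] find a collapse to sparse weights caused by warm-started dynamics. The failures in Theorems 2 and 3 belong to the objective itself. Risk formulas for regression on several data sources appear in [10, 11]. Our formula for $R$ is of this standard kind, and its proof uses the leave-one-out method of [16, 17]. Moreau envelopes and proximal maps with a trace parameter are also familiar from that literature [17].

**Bi-level Optimization.** Penalty methods are analyzed in [2, 3, 4], and Xiao and Chen [12] give cases in which the penalized landscape is benign. The sufficiency of $\gamma\gg d/N$ in Theorem 3 is what the known bias bounds predict. To our knowledge, its necessity, the exact threshold, the inversion at constant penalty and the separation by probe length are new. Two-sided penalties reduce the bias to $O(\gamma^{-2})$ [13, 14]. However, they minimize $\gamma L_\alpha-L_{\rm val}$, which in our model is unbounded below when $g<1$. Central differences of the training loss go back at least to DARTS [15]. The new point in Theorem 5 is that a converged reference supplies the correct direction and scale at every penalty.

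## 4 A Worked Example

Take two identical domains of equal size, with $\sigma=1$ and $N=d/100$. Write $p_{1,2}=\rho\pm s$. By (7) below,
$$
\frac1{\Psi_0}=1+\frac{s^2(\rho^2-s^2)}{\rho^2((1-\rho)^2-s^2)}.
$$
This is largest at $s^2=(1-\rho)^2-(1-\rho)\sqrt{1-2\rho}$. The table evaluates the limiting formulas; it does not report experiments. The best mixture is $(0.5,0.5)$ in every row.

| $n_m/d$ | Critical $\gamma^*$ | A minimizer of $\Psi_0$ | Its risk $R$ | Best risk |
|---|---|---|---|---|
| 10 | 5.5 | (0.86, 0.14) | 1.08 | 1.05 |
| 2 | 44 | (0.91, 0.09) | 1.61 | 1.33 |
| 1.1 | 153 | (0.98, 0.02) | 3.96 | 1.83 |

## 5 Conclusion

When the model is much larger than the validation set, the penalty should be measured in units of $d/N$. A constant penalty can then rank the best mixture last. In our regression model, TANDEM avoids this because its synchronized probes stop well before they solve the penalized problem. If the reference is trained to convergence, the reflected readout restores the true hypergradient.

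## A Proof of the Discount Law

We use two standard facts.

- For $z\sim\mathcal N(0,I_d)$ and symmetric $B$, we have $|z^\top Bz-\operatorname{tr}B|\le C\|B\|(\sqrt{dt}+t)$ with probability at least $1-2e^{-t}$ [18].
- For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [19].

Let $X$ be the $N\times d$ matrix of validation features.

**Lemma 1.** *If $N\le d$ and $B$ is symmetric and independent of $X$, then with probability at least $1-2e^{-N}$,*
$$
\|XBX^\top-\operatorname{diag}(\operatorname{tr}\Sigma_iB)\|\le C\|B\|\sqrt{dN}.
$$

*Proof.* For a unit vector $a$, the vector $X^\top a$ is Gaussian with covariance $\sum_ia_i^2\Sigma_i\preceq LI$. Hence $a^\top XBX^\top a$ has mean $\sum_ia_i^2\operatorname{tr}\Sigma_iB$. Apply the first fact with $t=N(1+\log9)$, and take a union bound over a $\frac14$-net of the sphere of size at most $9^N$. ∎

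**Proof of Theorem 1.** Write $u=u_\alpha$ and $H=H_\alpha$. Let $F^q$ be $F_\gamma$ with $L_\alpha(u+\delta)-L_\alpha(u)$ replaced by $\frac12\delta^\top H\delta$.

Let $D=\operatorname{diag}(\operatorname{tr}\Sigma_iH^{-1})$, so that $D\succeq(\mu d/L)I$. Lemma 1 gives
$$
(1-\epsilon)D\preceq XH^{-1}X^\top\preceq(1+\epsilon)D,\qquad \epsilon=C\sqrt{N/d}\le\tfrac12 .
$$
Minimizing first over $\delta$ subject to $X\delta=z$ yields
$$
F^q=\min_z\Big\{\frac1N\sum_i\ell(x_i^\top u+z_i,y_i)+\frac\gamma2z^\top(XH^{-1}X^\top)^{-1}z\Big\}.
$$
With $D$ in place of $XH^{-1}X^\top$, this minimum separates and equals $\widehat F_\gamma$. Since $\ell\ge0$,
$$
\widehat F_\gamma/(1+\epsilon)\le F^q\le\widehat F_\gamma/(1-\epsilon).
$$

It remains to compare $F^q$ with $F_\gamma$. Their objectives differ by at most $\gamma\Lambda\|\delta\|^3/6$. Let $\delta$ minimize whichever has the smaller optimal value. Strong convexity and $\ell\ge0$ give $\gamma\mu\|\delta\|^2/2\le F^q$. Evaluating the other objective at $\delta$ shows that $|F_\gamma-F^q|\le C\Lambda\sqrt{F^q/\gamma}\,F^q$. ∎

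## B The High-Dimensional Limit

From now on Assumption 2 holds. Limits are in probability, and bounds involving constants hold with probability tending to one. Write $H_m=\nabla^2L_m$ and $\hat\tau=\operatorname{tr}(H_\alpha^{-1})/d$.

### B.1 Uniformity in the Mixture

The spectra of the $H_m$ lie in a fixed interval $[\mu,L]\subset(0,\infty)$, even after any one example is deleted. Hence $u_\alpha$, $H_\alpha^{-1}$ and $L_m(u_\alpha)$ have bounded $\alpha$-derivatives of every order on $\{\alpha\ge0:\frac12\le\sum_m\alpha_m\le2\}$. For scalar functions with such bounds, pointwise convergence implies uniform convergence, together with derivatives.

Quantities involving $X$ are controlled by two observations.

**(U1)** If $B(\alpha)$ is symmetric, bounded, Lipschitz and independent of $X$, then $XBX^\top/d=(\operatorname{tr}B/d)I+o(1)$ uniformly in $\alpha$. This follows from Lemma 1 on a finite net and the bound $\|X\|^2\le Cd$.

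**(U2)** Let $b(\alpha)\in\mathbb R^d$ depend only on the training data, with derivatives of order $0,\dots,M+2$ bounded by $\beta$. Then the conditional expectation of the $C^2$ norm of $\alpha\mapsto Xb(\alpha)$ is at most $C\beta\sqrt N$. This follows from $\mathbb E\|Xb\|^2=N\|b\|^2$, applied to each derivative, and the Sobolev embedding.

### B.2 Proof of Proposition 1

Fix $\alpha$ with positive entries, not necessarily summing to one. Give example $i$ of domain $m$ the weight $a_i=\alpha_m/n_m$, and let $A=\operatorname{diag}(a_i)$. Split the training design into its first $M$ columns $Z_0$ and the remainder $Z$, whose rows are $z_i$. Put $G=Z^\top AZ$ and $\tau_j=\operatorname{tr}(G^{-j})/d$.

*Leverages.* Let $G_i=G-a_iz_iz_i^\top$. Concentration of quadratic forms and eigenvalue interlacing give $z_i^\top G_i^{-j}z_i/d=\tau_j+o(1)$ for $j=1,2$, uniformly in $i$. By the Sherman–Morrison formula,
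$$
h_i:=a_iz_i^\top G^{-1}z_i=\frac{\alpha_m\rho_m\tau_1}{1+\alpha_m\rho_m\tau_1}+o(1),\qquad
\frac{z_i^\top G^{-2}z_i}d=(1-h_i)^2\tau_2+o(1).
$$
Since $\sum_ih_i=d-M$, we obtain $\tau_1\to\tau$ and $h_i\to p_m$. Interlacing also gives $\hat\tau\to\tau$.

Next, $\sum_ia_iz_i^\top G^{-2}z_i=\operatorname{tr}G^{-1}$, and $\pi_m=\alpha_m(1-p_m)\tau$ implies
$$
\sum_m\alpha_m(1-p_m)^2=\frac{1-\chi}\tau. \tag{4}
$$
Therefore $\tau_2\to\tau^2/(1-\chi)$.

*The proxy.* For $w\in\mathbb R^M$, let $e(w)$ be the vector of training labels minus $Z_0w$. It is independent of $Z$. Its entries are independent centered Gaussians with variances $\sigma_m^2+\|w-\theta_m\|^2$.

The first $M$ coordinates of $u_\alpha$ minimize $e^\top Qe$. The remaining coordinates have squared norm $e^\top Be$, evaluated at that minimizer. Here
$$
Q=A-AZG^{-1}Z^\top A,\qquad B=AZG^{-2}Z^\top A .
$$
Both matrices have norm $O(1/d)$, so both quadratic forms have conditional variance $O(1/d)$. Their diagonal entries were computed above, and we get
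$$
e^\top Qe\to\sum_m\frac{\pi_m}\tau\big(\sigma_m^2+\|w-\theta_m\|^2\big),\qquad
e^\top Be\to\sum_m\frac{\rho_m\pi_m^2}{1-\chi}\big(\sigma_m^2+\|w-\theta_m\|^2\big). \tag{5}
$$
These are quadratic polynomials in $w$, so their coefficients converge. Thus the first coordinates of $u_\alpha$ tend to $\bar\theta$, and the squared norm of the rest tends to $v$.

The law of large numbers on the validation set now gives $2F\to R$. By (U2), this holds uniformly and with first derivatives. Finally, (U1) makes the proof of Theorem 1 uniform in $\alpha$, with $\Lambda=0$. Formula (2) then gives the limit of $F_\gamma$. ∎

### B.3 Gradient Alignment

**Lemma 2.** *If all $\theta_m$ equal $\theta$, then uniformly on $\mathcal A$,*
$$
-\langle\nabla L_m(u_\alpha),u_\alpha-\theta\rangle\to D_m(\alpha):=(1-p_m)^2(\alpha_m\rho_m\sigma_m^2\tau-v).
$$

*Proof.* By (5), $2\min L_\alpha\to\sum_j\alpha_j\sigma_j^2/(1+\alpha_j\rho_j\tau)$. Differentiating $\sum_j\pi_j=1$ and using (4) gives
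$$
\frac{\partial\tau}{\partial\alpha_m}=-\frac{\tau^2(1-p_m)^2}{1-\chi}.
$$
Since $\partial_m\min L_\alpha=L_m(u_\alpha)$, it follows that $2L_m(u_\alpha)\to(1-p_m)^2(\sigma_m^2+v)$.

Let $Z_m$ and $\varepsilon_m$ be the full design and the label noise of domain $m$. Then
$$
\langle\nabla L_m(u_\alpha),u_\alpha-\theta\rangle=2L_m(u_\alpha)+\frac1{n_m}\big(Z_m(u_\alpha-\theta)-\varepsilon_m\big)^\top\varepsilon_m .
$$
The last term is a quadratic form in the noise, with a matrix of norm $O(1/d)$. Its conditional mean tends to $-(1-p_m)\sigma_m^2$, by the leverage computation applied to the full design. Adding the two limits and using $p_m/(1-p_m)=\alpha_m\rho_m\tau$ proves the claim. ∎

## C Proofs of the Thresholds

By Proposition 1, the penalty is consistent if every minimizer of $\Psi_g$ minimizes $R$, and inconsistent if none does. The case $g=\infty$ is immediate, so let $g<\infty$. We work in the coordinates $\pi$.

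### C.1 Proof of Theorem 2

Here $R=\sigma^2/(1-\chi)$. Since $1/\rho=\sum_m1/\rho_m$,
$$
\chi-\rho=\sum_m\frac{(p_m-\rho)^2}{\rho_m}. \tag{6}
$$
Thus $R$ is uniquely minimized at $\pi_m^*=\rho/\rho_m$, which corresponds to $\alpha^*$.

Minimizing $\Psi_g$ is equivalent to maximizing $J=(1-\chi)(g+\tau)$. From (3) and $1-\chi=\sum_m\pi_m(1-p_m)$, we obtain
$$
S:=(1-\chi)\tau-1=\sum_{i<j}\frac{\pi_i\pi_j(p_i-p_j)^2}{(1-p_i)(1-p_j)},\qquad
J(\pi)-J(\pi^*)=S-g(\chi-\rho). \tag{7}
$$

*Parts (b) and (c).* Part (c) is immediate from (7). For (b), note that $\sum_m\pi_m^*p_m=\rho$, so
$$
\sum_{i<j}\pi_i^*\pi_j^*(p_i-p_j)^2=\sum_m\pi_m^*(p_m-\rho)^2=\rho(\chi-\rho).
$$
Hence $S=\big(\rho/(1-\rho)^2+O(\|\pi-\pi^*\|)\big)(\chi-\rho)$ near $\pi^*$. Part (b) follows from (6) and (7).

*Structure of a maximizer.* We claim that at a maximizer of $J$, all the $p_m$ except at most one are equal. At that point $\partial\log J/\partial\pi_m=h(p_m)$, where
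$$
h(p)=-\frac{2p}{1-\chi}+\frac1{(g+\tau)(1-p)^2}
$$
is strictly convex. The optimality conditions give a number $\zeta$ such that $h(p_m)\le\zeta$ for all $m$, with equality when $p_m>0$.

Suppose the $p_m$ are not all equal, and let $p_+$ be the largest. Strict convexity gives $h'(p_+)>0$. If there were two further values $p<p'<p_+$, it would also give $h(p')<\zeta$, although $p'>0$. So there is exactly one further value.

If two domains $i,j$ both had the value $p_+$, moving mass between them would leave $\chi$ and $\tau$ unchanged to first order. The second derivative of $\log J$ in that direction would be $(\rho_i+\rho_j)h'(p_+)>0$, which is impossible at a maximizer. This proves the claim.

*Part (a).* Consider the segment on which $\pi_m=x$ and all other domains share a leverage $p'$. Define $\rho_{-m}$ by $1/\rho_{-m}=\sum_{j\ne m}1/\rho_j$, and let $s_m=\rho_m+\rho_{-m}$. Then $p'=\rho_{-m}(1-x)$ and $\chi-\rho=(p_m-p')^2/s_m$. By (7),
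$$
J(\pi)-J(\pi^*)=(\chi-\rho)\left(\frac{s_m\,x(1-x)}{(1-\rho_mx)(1-\rho_{-m}(1-x))}-g\right).
$$
With $y=x/(1-x)$, the fraction equals
$$
\frac{s_m}{(1-\rho_m+1/y)(1-\rho_{-m}+y)}.
$$
By the AM–GM inequality, its maximum is
$$
\frac{s_m}{\big(1+\sqrt{(1-\rho_m)(1-\rho_{-m})}\big)^2}=\frac{s_m}{\big(1+\sqrt{1-(1-\rho)s_m}\big)^2}.
$$
This increases with $s_m=\lim dn/(n_m(n-n_m))$, which is largest for the smallest domain. The maximum over all segments is therefore $g^*$.

If $g>g^*$, the claim shows that $\pi^*$ is the only maximizer of $J$. If $g<g^*$, the segment with $m=1$ contains a point where $J>J(\pi^*)$. ∎

### C.2 Proof of Theorem 3

Here $R=\bar\sigma^2+v$ with $\bar\sigma^2=\frac1M\sum_m\sigma_m^2$, and
$$
v=\sum_m\rho_m\pi_m^2(\sigma_m^2+v).
$$
Cauchy–Schwarz gives $\sum_mv/(\rho_m(\sigma_m^2+v))\ge1$. The left side increases with $v$, so $v\ge v^*$, where $v^*$ makes it equal to one. Equality holds exactly when $p_m=v^*/(\sigma_m^2+v^*)$. By (3), this is the mixture $\alpha_m^*\propto1/(\rho_m\sigma_m^2)$.

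(a) The point $\alpha^*$ is interior, so $R$ is stationary there. The derivatives $\partial\tau/\partial\pi_m=(1-p_m)^{-2}$ are not all equal, so $\tau$ is not stationary on the simplex. Hence $\alpha^*$ does not minimize $\Psi_g$ for finite $g$.

(b) Put $x=\pi_1/\pi_2$. As $\rho_1=\rho_2\uparrow1$, uniformly for $x$ in compact subsets of $(0,\infty)$,
$$
\frac R{g+\tau}\to\psi(x)=\frac{\bar\sigma^2+(\sigma_1^2x+\sigma_2^2/x)/2}{g+x+1/x}.
$$
The hypothesis says that $\bar\sigma^2>g\sigma_1^2/2$. Therefore $\psi>\sigma_1^2/2$ everywhere, while $\psi(x)\to\sigma_1^2/2$ as $x\to\infty$. So $\psi$ has no minimizer, and the minimizers of $\Psi_g$ approach the vertices. Along them $\chi\to1$, and $R\ge\sigma_1^2\chi/(1-\chi)\to\infty$. At $x=1$, the risk stays bounded. ∎

## D Proofs for the Twin Gap

Write $\nu=N/d$, $H=H_\alpha$, $u=u_\alpha$ and $b_m=\nabla L_m(u)$. Let $r=y-Xu$ be the validation residual, so $\|r\|\le C\sqrt N$. For any displacement $\delta$,
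$$
L_m(u+\delta)-L_m(u)=b_m^\top\delta+\tfrac12\delta^\top H_m\delta. \tag{8}
$$
With $W=(\gamma NI+XH^{-1}X^\top)^{-1}$, the converged reference has displacement and residual
$$
\delta_\infty=H^{-1}X^\top Wr,\qquad r_\infty=\gamma NWr .
$$
Implicit differentiation gives $\partial_mF=(XH^{-1}b_m)^\top r/N$.

### D.1 Proof of Theorem 5

Lemma 1 gives $(\gamma N+d\hat\tau)W=I+O(\sqrt\nu)$, uniformly in $\gamma$. Since $\|XH^{-1}b_m\|=O_{\mathbb P}(\sqrt N)$,
$$
(\gamma+\hat\tau/\nu)\,b_m^\top\delta_\infty=\partial_mF+O_{\mathbb P}(\sqrt\nu). \tag{9}
$$
By (8), $\frac12(L_m(w)-L_m(2u-w))=b_m^\top\delta_\infty$. Finally,
$$
\gamma\sqrt{\frac{L_{\rm val}(u)}{L_{\rm val}(w)}}=\frac{\gamma\|r\|}{\|r_\infty\|}=(\gamma+\hat\tau/\nu)\big(1+O(\sqrt\nu)\big).
$$
As $\partial_mF=O_{\mathbb P}(1)$, the theorem follows. ∎

### D.2 Proof of Theorem 4

All estimates below are uniform in $\alpha$, by (U1) and (U2). Put $\delta_k=w_k-u$, $r_k=r-X\delta_k$ and $P=I-\eta\gamma H$. The probe is
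$$
\delta_{k+1}=P\delta_k+\frac\omega dX^\top r_k,\qquad\delta_0=0. \tag{10}
$$
The Hessian of $L_{\rm val}+\gamma L_\alpha$ has spectrum in $[\gamma\mu,1/\eta]$, and $\|\delta_\infty\|\le C\sqrt\nu$. Hence
$$
\|\delta_k-\delta_\infty\|\le C\sqrt\nu\,e^{-c\nu k}. \tag{11}
$$
The vector $s_k=r_k-r_\infty$ satisfies
$$
s_{k+1}=(I-\omega XX^\top/d)s_k+\eta\gamma XH(\delta_k-\delta_\infty).
$$
Here $XX^\top/d=I+o(1)$, and the last term has norm at most $C\nu\sqrt Ne^{-c\nu k}$. Therefore
$$
\|s_k\|\le C\sqrt N\big((1-\omega/2)^k+\nu e^{-c\nu k}\big),\qquad\|r_\infty\|\le C\nu\sqrt N. \tag{12}
$$

**Short probes.** Suppose $\nu K\to0$, and let $q=1-(1-\omega)^K\in[\omega,1]$. The recursion for $s_k$ gives
$$
\omega\sum_{k<K}r_k=qr+o(\sqrt N),\qquad\sum_{k<K}\|r_k\|\le C\sqrt N .
$$
By (10), $\delta_K=\frac\omega d\sum_{k<K}P^{K-1-k}X^\top r_k$. For $j\le K$, the matrix $P^j-I$ and its $\alpha$-derivatives are $O(\nu K)$. Thus $\delta_K=(q/d)X^\top r+o(\sqrt\nu)$. Applying (U1) to $H_m$, whose normalized trace tends to one, we get
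$$
\nu^{-1}\delta_K^\top H_m\delta_K=q^2R+o(1).
$$
For the linear term, apply (U2) to each $(P^j-I)b_m$ and sum with the deterministic weights from (12). Together with the law of large numbers, this gives
$$
\nu^{-1}b_m^\top\delta_K=\frac\omega N\sum_{k<K}(XP^{K-1-k}b_m)^\top r_k=\frac qN(Xb_m)^\top r+o(1)=-q\,b_m^\top(u-\theta)+o(1).
$$
Lemma 2 now yields
$$
\nu^{-1}\Delta_m=qD_m+\tfrac12q^2R+o(1).
$$
The second term does not depend on $m$, so the projection removes it.

It remains to analyze $D$. Put $t_m=\alpha_m/\alpha_m^*$. Since $\alpha_m^*\rho_m\sigma_m^2$ does not depend on $m$, we can write $D_m=\kappa_m(t_m-\bar t)$, where $\kappa_m$ and $\bar t$ are positive and continuous on $\mathcal A$. Also $\sum_m\alpha_mD_m=0$, because $\sum_m\alpha_mb_m=0$. This gives $D(\alpha^*)=0$ and
$$
\langle\alpha-\alpha^*,D\rangle=\frac1{\bar t}\sum_m\alpha_m^*\kappa_m(t_m-\bar t)^2\ge c\sum_m\alpha_m^*(t_m-1)^2\ge c\|\alpha-\alpha^*\|^2 .
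$$
The first inequality uses $\sum_m\alpha_m^*t_m=1$. Since $D$ is Lipschitz and the projection is nonexpansive, for small $\lambda$ we have
$$
\|\alpha^{(t+1)}-\alpha^*\|\le(1-c\lambda)\|\alpha^{(t)}-\alpha^*\|+o(1).
$$
Iterating proves (a).

**Long probes.** Suppose $\nu K\to\infty$. By (11), the quadratic terms in (8) at $\delta_K$ and $\delta_\infty$ differ by $o(\nu)$. For the linear terms, (10) gives
$$
b_m^\top(\delta_K-\delta_\infty)=-(XH^{-1}P^Kb_m)^\top Wr+\frac\omega d\sum_{k<K}(XP^{K-1-k}b_m)^\top s_k .
$$
The vector $P^jb_m$ and its $\alpha$-derivatives are $O(e^{-c\nu j})$, and $\|W\|\le C/d$. By (U2) and (12), the right side is
$$
O_{\mathbb P}\big(\nu(1+\nu K)e^{-c\nu K}\big)=o(\nu).
$$
We may therefore use $\delta_\infty$ in (8). By (U1), equation (9) holds uniformly in $\alpha$ with error $o(1)$. Applying (U1) also to $H^{-1}H_mH^{-1}$, whose normalized trace is $-\partial_m\hat\tau$, we find
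$$
\nu^{-1}\Delta_m=\frac{\partial_mF}{\hat\tau}-\frac{F\,\partial_m\hat\tau}{\hat\tau^2}+o(1).
$$
Along the simplex, this converges to $\frac12\nabla\Psi_0$.

By Theorem 2(b), there is a small $r_0>0$ such that
$$
\langle\nabla\Psi_0,\alpha-\alpha^*\rangle\le-c\|\alpha-\alpha^*\|^2\quad\text{whenever }\|\alpha-\alpha^*\|\le3r_0 .
$$
Choose $r_0$ so that this ball lies in the relative interior of $\mathcal A$ and excludes $\alpha^{(0)}$. For small $\lambda$, every step has length less than $r_0$. On the annulus $r_0\le\|\alpha-\alpha^*\|\le2r_0$, the projection only removes the mean of $\Delta$, and each step increases the distance to $\alpha^*$. The iterates therefore never come closer than $r_0$, which proves (b). ∎

## E Limitations and Future Work

Theorem 1 assumes strongly convex training losses and a linear predictor on well-conditioned Gaussian validation features. The exact thresholds are proved for least squares with $N\ll d<n_m$, and we make no quantitative claim about language models. Theorems 2, 3 and 5 extend to any common positive definite feature covariance by a linear change of variables. Theorem 4 needs isotropic features, a common regression vector and a converged proxy. Without the first two conditions, short probes can be biased. We have not determined the crossover when $KN/d$ has a finite positive limit.
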